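# Saving Interactive Learning from Poisoning Attacks: The Value of Limited Verification in Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interactive learning against a strong attacker, who sees each decision and its reward and may then alter the reward, subject to a total budget $C$. The learner may verify $B$ of its $T$ rewards. For every finite model class $\mathcal M$, including structured bandits, contextual bandits and episodic reinforcement learning, we characterize the minimax regret by one explicit quantity. Our lower and upper bounds hold for all $T,C,B$. They match up to factors logarithmic in $T$ and $|\mathcal M|$, in the regret and in $B$, and an additive term of order at most $\sqrt T+C$.

The characterization covers *secure channels*, which replace the report by the truth, and *audits*, which show both. With audits, one algorithm that does not know $C$ has regret

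$$\tilde O\Big(\sqrt{d\Lambda T(1+C/B)}+d\Lambda T/B\Big),\qquad \Lambda=\log(|\mathcal M|T),$$

in problems of dimension $d$. Hence $\sqrt{d\Lambda T}$ audits remove both the need to know $C$ and the factor $d$ that otherwise multiplies it. A further $C$ audits restore the unattacked rate. In MDPs of low Bellman rank, this holds even when entire trajectories are forged.

## 1 Introduction

A system that learns from reported rewards can be steered by whoever controls the reports. An attacker who sees the decision before altering its reward can cheaply drive a bandit algorithm to linear regret (Liu and Shroff, 2019).

Rangi et al. (2022) proposed letting the learner obtain a limited number of true rewards. For multi-armed bandits, they obtained an attack term $\tilde O(\min\{C,T/\sqrt B\})$ against weak attackers, who move before seeing the decision. They sketched a similar bound for strong attackers when $C$ is known. They left open the strong attacker with unknown $C$, and the extension to reinforcement learning (RL).

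Behind both problems is a more basic one: in a given learning problem, how much does a verified reward buy? Our contributions are as follows.

- **A characterization for every model class (Section 3).** We define the *refutation cost* of a class and prove that it bounds the minimax regret from below (Theorem 1) and from above (Theorem 2). No structural assumption or growth condition is needed. Both budgets are enforced almost surely.

- **Unknown contamination (Section 4.2).** A secure channel cannot adapt to $C$ (Observation 1). An audit can (Theorem 3). Audits also convert any guarantee for a known budget into one for an unknown budget (Corollary 1).

- **Explicit rates (Section 4.3).** We evaluate the bounds for classes of bounded eluder dimension, for contextual bandits, and for MDPs of low Bellman rank (Corollaries 2 and 3). The rates in Corollary 2 are optimal in $d,T,C,B$ up to logarithms.

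The results are statistical: our algorithms enumerate the model class. All proofs are in the appendix.

## 2 Preliminaries and Problem Statement

### 2.1 Poisoning Attacks on Interactive Learning

There are finite sets $\mathcal A$ of decisions and $\mathcal X$ of side observations. A *model* $M$ consists of distributions $P_M(\cdot|a)$ on $\mathcal X$ and mean rewards $f_M(a,x)\in[1/4,3/4]$. This margin is used only for lower bounds. The upper bounds in terms of the refutation cost, and the explicit rates, hold verbatim for means in $[0,1]$. Write

$$V_M(a)=\sum_xP_M(x|a)f_M(a,x),\qquad V_M^*=\max_aV_M(a).$$

The learner knows a finite class $\mathcal M$ containing the true model $M^*$. Round $t$ proceeds as follows.

1. The learner chooses $a_t$ and sees $x_t\sim P_{M^*}(\cdot|a_t)$.
2. A reward $r_t\in[0,1]$ is drawn with conditional mean $f_{M^*}(a_t,x_t)$, from an otherwise arbitrary law.
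3. The attacker sees the whole past and $(a_t,x_t,r_t)$, and chooses a report $y_t\in[0,1]$.

The contamination is $e_t=|y_t-r_t|$, and $\sum_te_t\le C$ almost surely.

In a structured bandit, $\mathcal X$ is a single point. In a contextual bandit, $a$ is a policy and $x$ is a context–action pair. In episodic RL, $a$ is a policy and $x$ is the sequence of states and actions.

### 2.2 Remedy via Two Kinds of Verification

The learner chooses bits $u_t$ with $\sum_tu_t\le B$ on every history. The attacker learns $u_t$ only after choosing $y_t$.

- With a **secure channel**, the learner first chooses $u_t$. It then sees $r_t$ if $u_t=1$ and $y_t$ otherwise. This is the formal model of Rangi et al.
- With an **audit**, the learner sees $y_t$ and then chooses $u_t$. It also sees $r_t$ if $u_t=1$.

For either kind, let $R^*(T,C,B)$ be the smallest worst-case value of the regret $\mathbb E\sum_t\big(V^*_{M^*}-V_{M^*}(a_t)\big)$ that a learner can guarantee.

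**Question 1:** *Which property of $\mathcal M$ determines $R^*(T,C,B)$?*

**Question 2:** *Can this regret be attained without knowing $C$?*

**Question 3:** *How many verifications make poisoning harmless in RL?*

Throughout, $0<C\le T$, $0\le B\le T$ and $\Lambda=\log(|\mathcal M|T)$. Upper bounds assume $T\ge\max\{3,\Lambda\}$. The symbol $\kappa$ denotes a sufficiently large numerical constant. The notation $\lesssim$ hides numerical constants, and $\tilde O$ hides powers of $\log T$ only.

## 3 Tight Characterization for the Value of Verification

### 3.1 The Refutation Cost

Fix a horizon $N$, a contamination budget $c$ and a verification budget $b$. Put $\lambda=0$ for a secure channel and $\lambda=\min\{1,b/c\}$ for audits. For a verification rate $q\in[0,1]$, define

$$\psi_1(s)=\min\{s,1/c\},\qquad \psi_2(s)=\min\{(q+\lambda)s,\,q\},$$

$$h_i(\delta)=\int_0^\delta\psi_i(s)\,ds,\qquad \Phi_q=h_1+h_2 .$$

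Up to a factor of two, $\Phi_q(\delta)$ equals

$$\min\{\delta^2,\delta/c\}+\min\{(q+\lambda)\delta^2,\,q\delta\}.$$

This is the evidence that one round gives about a difference $\delta$ in mean reward. An unhidden difference gives evidence $\delta^2$, and hiding it consumes a fraction $\delta/c$ of the attacker's budget. Verified samples give $q\delta^2$. An audit also catches a lie with the much larger probability $q\delta$. The attacker can blur that signal with decoy lies in both directions, but its budget limits the blurring, which accounts for $\lambda\delta^2$.

Let $\bar M=(\bar P,\bar f)$ be a *reference* model, not necessarily in $\mathcal M$, with values $\bar V(a)$ and $\bar V^*$. Let $\mathcal H_a^2=\sum_x\big(\sqrt{P_M(x|a)}-\sqrt{\bar P(x|a)}\big)^2$ be the squared Hellinger distance. For $q:\mathcal A\times\mathcal X\to[0,1]$, set

$$D_{a,q}(M,\bar M)=\mathcal H_a^2+\sum_x\bar P(x|a)\,\Phi_{q(a,x)}\big(|f_M(a,x)-\bar f(a,x)|\big).$$

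A *plan* consists of such a function $q$ and real numbers $n(a)\ge0$. For a target value $v\in(\bar V^*,1]$:

- its *cost* is $\sum_an(a)(v-\bar V(a))$;
- its *load* is $\sum_{a,x}n(a)\bar P(x|a)q(a,x)$;
- it *refutes* $v$ if $\sum_an(a)D_{a,q}(M,\bar M)\ge1$ for every $M\in\mathcal M$ with $V_M^*\ge v$.

Let $W(\bar M,v)$ be the infimum cost of a refuting plan of load at most $b$, with $\inf\emptyset=\infty$. The **refutation cost** of $\mathcal M$ is

$$\Gamma(N,c,b)=\max\Big\{\rho(N,c,b),\ \sup_{\bar M,v}\min\big\{N(v-\bar V^*),\,W(\bar M,v)\big\}\Big\}.$$

The learner must either pay to rule out the value $v$ or risk missing it. The remaining term does not depend on $\mathcal M$:

$$\rho(N,c,b)=\sqrt N+\begin{cases}\min\{c,\ N/\sqrt b\}&\text{secure channel},\\ \min\{c,\ \sqrt{Nc/b}\}&\text{audit}.\end{cases}$$

The function $\Gamma$ is nondecreasing in $N$ and $c$, and nonincreasing in $b$.

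### 3.2 Lower Bound on the Regret

**Theorem 1.** *For every class $\mathcal M$ and both kinds of verification,*

$$R^*(T,C,B)\ \ge\ \frac1\kappa\,\Gamma(T,C,\kappa B)-2\rho(T,C,B).$$

The attacker places its decoys in proportion to the learner's audit probability. The bound holds even if the learner chooses what to audit after reading the report.

### 3.3 Matching Upper Bound on the Regret

**Theorem 2.** *For every class $\mathcal M$ and both kinds of verification,*

$$R^*(T,C,B)\ \lesssim\ \Lambda\log T\cdot\Gamma\Big(\frac T\Lambda,\ \frac C\Lambda,\ \Big\lfloor\frac B{\kappa\Lambda\log T}\Big\rfloor\Big).$$

By monotonicity, the first two arguments may be replaced by $T$ and $C$. The two theorems therefore answer Question 1, up to $\rho$ and up to factors $O(\Lambda\log T)$ in the regret and in $B$. A gap depending on $\log|\mathcal M|$ is also present in the corresponding theory without attacks (Foster et al., 2023).

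## 4 Verification based Algorithms

### 4.1 Saving the Learner when the Contamination Budget is Known

The learner combines an estimator with a search for the optimal value. Both take parameters $N=T/\Lambda$, $c>0$ and an integer $0\le b\le N$.

**Algorithm 1 (Secure-Estimate).** Set $\eta=1/192$ and $S_0=0$. Let $w_1$ be uniform on $\mathcal M$. In round $t$:

1. Form the mixture $\bar M_t$, given by $\bar P_t=\sum_Mw_t(M)P_M$ and $\bar P_t\bar f_t=\sum_Mw_t(M)P_Mf_M$.
2. Obtain a distribution $p_t$ on $\mathcal A$ and rates $q_t(\cdot,\cdot)\ge b/N$ from Algorithm 2. Play $a_t\sim p_t$ and see $x_t$.
3. Set $w(M)\propto w_t(M)P_M(x_t|a_t)$. Abbreviate $q=q_t(a_t,x_t)$ and $f_M=f_M(a_t,x_t)$.
4. For $i=1,2$, let $z_i\in[0,1]$ minimize $\sum_Mw(M)h_i(|f_M-z|)$. Set
$$s_{i,M}=\psi_i(|f_M-z_i|)\operatorname{sign}(f_M-z_i),\quad \ell_M=\sum_is_{i,M}(f_M-z_i),\quad\bar\ell_t=\sum_Mw(M)\ell_M.$$
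5. Verify with probability $\tilde q=\min\{1,\,q+b\bar\ell_t\}$.
6. Let $o_1=r_t$ if $u_t=1$, and $o_1=y_t$ otherwise. Let $o_2=y'+u_t(r_t-y')/\tilde q$, with $0/0=0$. Here $y'=y_t$ for audits and $y'=0$ for a secure channel.
7. Set $Z_M=\eta\sum_is_{i,M}\big(o_i-(f_M+z_i)/2\big)$, and update
$$w_{t+1}(M)\propto\frac{w(M)}{1-Z_M},\qquad S_t=S_{t-1}+2\sum_Mw(M)Z_M^2-\frac\eta4\bar\ell_t .$$

In *audit-only mode*, the algorithm sets $s_{1,M}=0$.

Step 5 is the central one. The learner verifies more often when the plausible models disagree, which is when a lie would do the most harm. The total disagreement is $O(\Lambda)$, so these extra verifications number only $O(b\Lambda)$.

Write $D_t=\mathbb E_{a\sim p_t}D_{a,q_t}(M^*,\bar M_t)$ and $\bar q_t=\sum_{a,x}p_t(a)\bar P_t(x|a)q_t(a,x)$.

**Lemma 1.** *There is a numerical constant $\kappa_1\ge1$ such that, with probability at least $1-5/T$, the following hold for all $t\le T$.*

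*(a) $S_t\le\Lambda+\sum_{j\le t}e_j^2/c$.*

*(b) Suppose $S_t\le3\Lambda$. In the ordinary mode, suppose also that $\sum_{j\le t}e_j\le c\Lambda$. In audit-only mode, suppose instead that $bc\ge N$. Then*

$$\sum_{j\le t}D_j\le\kappa_1\Lambda,\qquad\sum_{j\le t}u_j\lesssim\sum_{j\le t}\bar q_j+(b+1)\Lambda .$$

**Algorithm 2 (Secure-Search).** Set $G=2\Gamma(N,c,b)$, $U=\kappa_1\Lambda$ and $[\alpha,\beta]=[0,1]$. Proceed in stages.

1. At the start of a stage, let $\omega=\beta-\alpha$. If $\omega\le1/T$, set $v=\alpha$ and never end the stage. Otherwise set $v=(\alpha+\beta)/2$.
2. In a round with $\bar V_t^*\ge v-G/N$, play a maximizer of $\bar V_t$, with $q_t\equiv b/N$. Set $g_t=0$.
3. In any other round, take a plan $(n,q)$ that refutes $v$ for $\bar M_t$, with cost exactly $G$ and load at most $b$. Use $p_t\propto n$ and $q_t=\max\{q,b/N\}$. Set $g_t=v-\mathbb E_{p_t}\bar V_t$.
4. If the sum of $g_t$ over the stage exceeds $GU$, end the stage and set $\beta\leftarrow v$. Otherwise, end it after $\lceil16GU/\omega\rceil$ rounds and set $\alpha\leftarrow v-\omega/4$.

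With $c=C/\Lambda$, this learner attains Theorem 2.

### 4.2 Saving the Learner when the Contamination Budget is Unknown

We first record what no learner can do.

**Observation 1.** *Let $B\ge1$. Suppose a learner has regret at most $R_0$ on every unattacked two-armed bandit. Then some attacker with budget $80R_0$ forces regret $\Omega(T/\sqrt B)$ with a secure channel, and $\Omega(T/B)$ with audits.*

So with a secure channel and unknown $C$, the bound $\tilde O(\sqrt T+\min\{C,T/\sqrt B\})$ is impossible unless $B$ is nearly $T$.

With audits, the statistic $S_t$ is observable, and by Lemma 1(a) a large value shows that $c$ was too small. The learner can then double $c$ and restart.

**Theorem 3.** *Consider audits, and suppose $b=\lfloor B/(\kappa\Lambda\log^2T)\rfloor\ge1$. There is one learner, using at most $B$ audits, whose regret for every $C$ is at most a constant times*

$$\Lambda\log^2T\cdot\Gamma\Big(\frac T\Lambda,\ \frac{\max\{2C,\,T/b\}}\Lambda,\ b\Big).$$

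*This holds even if the attacker satisfies only $\sum_te_t^2\le C$.*

For every class, ignorance of $C$ thus costs only logarithmic factors once $C\ge T/b$. Combining Theorems 1 and 3 gives a transfer principle.

**Corollary 1.** *Let $T'=\lceil\min\{T/\Lambda,\ bT/(2C),\ b^2\}\rceil$. The learner of Theorem 3 satisfies*

$$\frac{\mathrm{Regret}}T\ \lesssim\ \log^2T\cdot\frac{R^*(T',\,T'/b,\,0)+\sqrt{T'}}{T'} .$$

Audits therefore replace an unknown contamination rate $C/T$ by the known rate $1/b$, at the price of a shorter effective horizon.

### 4.3 Saving Bandits and Reinforcement Learning

Fix an optimal decision $a_M$ for each model, and define the pseudometric

$$\operatorname{dist}_a(M,M')=\sum_x\Big(|P_M-P_{M'}|+|P_Mf_M-P_{M'}f_{M'}|\Big)(a,x).$$

The *star number* of $\mathcal M$ is the largest $k$ for which there are $g\ge1/T$ and $M_0,\dots,M_k\in\mathcal M$ such that, for all $j\ge1$,

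$$V^*_{M_j}-V_{M_0}(a_{M_j})>g,\qquad\sum_{i\ge1,\ i\ne j}\operatorname{dist}_{a_{M_i}}(M_j,M_0)^2\le g^2 .$$

This adapts a definition of Foster, Rakhlin, Simchi-Levi and Xu (2021). For structured bandits it is at most the eluder dimension at scale $1/T$ (Russo and Van Roy, 2013).

**Corollary 2.** *If the star number is at most an integer $d\ge1$, the following regrets are achievable up to powers of $\log T$.*

| Setting | Regret |
|---|---|
| Secure channel, $C$ known | $\sqrt{d\Lambda T}+\min\{dC,\ T\sqrt{d\Lambda/B}\}$ |
| Audit, $C$ known | $\sqrt{d\Lambda T}+\min\{dC,\ d\Lambda T/B+\sqrt{d\Lambda TC/B}\}$ |
| Audit, $C$ unknown | $\sqrt{d\Lambda T}+d\Lambda T/B+\sqrt{d\Lambda TC/B}$ |

*Conversely, let $d$ exceed a numerical constant, and take either of the first two rates with $\Lambda$ replaced by $1$. If it is at most $T$, it is a lower bound up to a constant for some class of $d$ models with star number at most $d$.*

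**Corollary 3.** *The last row of the table also holds in the following cases.*

*(a) Contextual bandits with $K$ actions and any finite model class, with $d=K$.*

*(b) Episodic MDPs with horizon $H$ and $Q$-type Bellman rank $d_0$, with $d=10d_0H^3$. Here the attacker may replace the entire recorded trajectory in $C$ episodes, after seeing it, and an audit reveals the true trajectory.*

Part (b) includes tabular MDPs, where $d_0$ is the number of state–action pairs, and linear MDPs, where it is the feature dimension.

These results answer Question 3. With $B=\sqrt{d\Lambda T}$ audits and unknown $C$, the regret is

$$\tilde O\big(\sqrt{d\Lambda T}+(d\Lambda T)^{1/4}\sqrt C\big)\le\tilde O\big(\sqrt{d\Lambda T}+C\big).$$

With $B\ge\sqrt{d\Lambda T}+C$, it is $\tilde O(\sqrt{d\Lambda T})$. For example, take $C=B=T^{3/4}$ and ignore $d$ and logarithms. The optimal regret is $T^{3/4}$ without verification, $T^{5/8}$ with a secure channel, and $T^{1/2}$ with audits.

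## 5 Comparison of Attacker and Verification Models

**Weak attackers.** Regret additive in an unknown $C$ is achievable without verification, both in bandits (Gupta et al., 2019) and in MDPs (Wei et al., 2022). These results rely on the attacker not seeing the learner's random choice.

**Strong attackers without verification.** For known $C$, the optimal regret in linear bandits is $\tilde\Theta(d\sqrt T+dC)$ (Bogunovic et al., 2021; He et al., 2022). Ye et al. (2024) prove matching attack terms of order $dHC$ in model-based RL. Their attacker changes the actual transitions, whereas the attacker in Corollary 3(b) changes their record. For unknown $C$, an additive bound is impossible (He et al., 2022; Wang et al., 2024). Observation 1 adapts that argument.

**Learning with verified feedback.** Rangi et al. (2022) is the closest work. Ao et al. (2026) identify a best arm from biased proxy scores and selective audits. Ghasemi and Crowley (2026) use audits to learn which evaluators to trust in linear contextual bandits. These works treat particular classes. Our estimate $o_2$ is the usual doubly robust correction (Dudík et al., 2011). Buying labels where uncertainty is high is also the principle of active inference (Zrnic and Candès, 2024). The centers $z_i$ are the location estimates of Huber (1964).

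**General complexity measures.** Reference models and the reduction to online estimation come from the decision-estimation coefficient (Foster, Kakade, Qian and Rakhlin, 2021; Foster et al., 2023). Our lower bound uses the stopping idea of Glasgow and Rakhlin (2023). The program defining $W$ resembles that of Graves and Lai (1997). Chen and Rakhlin (2025) treat Huber contamination in general classes, with a per-round constraint on the attacker.

The new ingredients here are the evidence function $\Phi_q$, the decoy attack, and the verification rule and weight update that match this attack.

## 6 Conclusions

The refutation cost describes the tradeoff between regret, contamination and verification in every finite model class. It shows that comparing a report with the truth is worth polynomially more than receiving the truth alone. That comparison also lets the learner adapt to an unknown strong attacker, in RL as well as in bandits.

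Several questions remain. We have not closed the gap in $\log|\mathcal M|$ or given efficient algorithms. For forged trajectories we prove an upper bound, but no class-by-class lower bound. We also do not treat verification that reveals only whether a report was altered.

## Appendix A: Auxiliary Lemmas

Write $\varphi_i(\delta)=\delta\psi_i(\delta)$. Each $\psi_i$ is concave, nondecreasing and zero at $0$. Hence $h_i$ is convex, and

$$\varphi_i/2\le h_i\le\varphi_i,\qquad h_i(\delta+\delta')\le2h_i(\delta)+2h_i(\delta').\tag{1}$$

For $\delta\le1$, the quantity $\Phi_q(\delta)$ is at most $2$. It is concave and nondecreasing in $q$.

Plans can be *merged* by adding their counts $n$ and averaging their rates $q$ with weights $n$. Costs and loads add. By concavity, the evidence $\sum_an(a)D_{a,q}$ of the merged plan is at least the sum of the separate evidences.

**Lemma 2.** *If $q\ge b/N$ everywhere, then $|V_M(a)-\bar V(a)|\le2\rho\,\big(1/N+D_{a,q}(M,\bar M)\big)$.*

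*Proof.* For $\mu>0$ we have $\delta\le\sqrt{N/\mu}\,(1/N+\mu\delta^2)$. For $\delta\in[0,1]$, this gives three bounds.

- In both models, $\delta\le(\sqrt N+c)(1/N+\varphi_1)$.
- With a secure channel, $\varphi_2\ge b\delta^2/N$, so $\delta\le(N/\sqrt b)(1/N+\varphi_2)$.
- With audits, $\varphi_2\ge\min\{\lambda\delta^2,b\delta/N\}$, so $\delta\le\max\{\sqrt{N/\lambda},N/b\}(1/N+\varphi_2)$. If $c>\sqrt{Nc/b}$, this maximum is at most $\rho$.

In every case, $\delta\le\rho(1/N+2\Phi_q(\delta))$. Total variation is at most Hellinger distance, so

$$|V_M(a)-\bar V(a)|\le\mathcal H_a+\mathbb E_{\bar P}|f_M-\bar f|.$$

Finally, $\mathcal H_a\le\rho(1/N+\mathcal H_a^2)$. ∎

**Lemma 3.** *Let $X_j\in[0,1]$ be adapted, with conditional means $\mu_j$. Each of the following holds for all $t$ simultaneously, with probability at least $1-1/T$:*

$$\sum_{j\le t}X_j\le2\sum_{j\le t}\mu_j+\log T,\qquad\sum_{j\le t}\mu_j\le2\sum_{j\le t}X_j+2\log T.$$

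*Proof.* Apply Ville's maximal inequality to the supermartingales $\exp\sum(X_j-2\mu_j)$ and $\exp\sum(\mu_j/2-X_j)$. ∎

**Lemma 4.** *Let $P,Q$ be laws of a finite sequence. Let $\zeta_j$ be the squared Hellinger distance between their conditional laws at step $j$. For every event $\mathcal E$,*

$$Q(\mathcal E)\ge P(\mathcal E)-100\,\mathbb E_P\sum_j\zeta_j-0.1 .$$

*Proof.* Let $Q'$ follow $Q$ at step $j$ if $\sum_{i\le j}\zeta_i\le0.01$, and follow $P$ otherwise. Along every path, the conditional squared distances between $P$ and $Q'$ sum to at most $0.01$.

A step with squared distance $\zeta$ has affinity $1-\zeta/2$. Backward induction therefore gives $\sum\sqrt{PQ'}\ge1-0.005$. So the total variation between $P$ and $Q'$ is at most $0.1$.

The laws $Q$ and $Q'$ agree on $\{\sum_j\zeta_j\le0.01\}$. Markov's inequality bounds the $P$-probability of the complement. ∎

## Appendix B: Proofs of Theorem 1 and Observation 1

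Put $J=10^6$ and $\rho=\rho(T,C,B)$. Fix a learner, a reference $\bar M$ and a target $v$. Let

$$\gamma=\frac{\min\{T(v-\bar V^*),\,W(\bar M,v)\}}{5J},$$

where $W$ has parameters $(T,C,5JB)$. We show that the worst-case regret is at least $\gamma/2-2\rho$. By monotonicity, this proves the theorem for $\kappa\ge10J$; the case where $\Gamma$ equals its $\rho$ term is trivial. We may assume $\gamma\ge1$.

Below, $\Phi$ and $D$ have parameters $(T,C,B)$. They are at most their counterparts with parameters $(T,C,5JB)$.

**Step 1: The reference process.** Rewards and reports will be binary. Consider the learner's conditional probability of verifying, given its past observations, $(a_t,x_t)$ and, for audits, $y_t$. Let $q_t$ be its maximum over the two possible reports. The attacker can compute $q_t$.

For audits with $B>0$, put

$$\varepsilon_t=\frac{q_t}{800(q_t+B/C)}.$$

Otherwise put $\varepsilon_t=0$. Define a law $L_f$ of $(r_t,y_t)$ by

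$$L_f(1,0)=L_f(0,1)=\varepsilon_t,\qquad L_f(1,1)=f-\varepsilon_t,\qquad L_f(0,0)=1-f-\varepsilon_t .$$

The reference process $\bar{\mathbb P}$ draws $x_t\sim\bar P(\cdot|a_t)$ and $(r_t,y_t)\sim L_{\bar f(a_t,x_t)}$. Each report has probability at least $1/4$, so $\bar{\mathbb E}\sum_tq_t\le4B$.

**Step 2: A model that is not refuted.** Let $\tau$ be the first time at which $\sum_{t\le\tau}(v-\bar V(a_t))\ge\gamma$. On every path $\tau\le T$.

Define a plan by $n(a)=\bar{\mathbb E}\sum_{t\le\tau}\mathbf 1(a_t=a)$ and

$$n(a)\bar P(x|a)q(a,x)=\bar{\mathbb E}\sum_{t\le\tau}\mathbf 1(a_t=a,\,x_t=x)\max\{q_t,B/T\}.$$

Set $q=1$ where this leaves it undefined. The load is at most $5B$, and the cost is at most $\gamma+1\le2\gamma$.

Thus $(Jn,q)$ has load at most $5JB$ and cost less than $W(\bar M,v)$. It cannot refute $v$. So some $M\in\mathcal M$ has $V_M^*\ge v$ and $\sum_an(a)D_{a,q}(M,\bar M)<1/J$. Put $\delta_t=|f_M-\bar f|(a_t,x_t)$. Concavity and monotonicity in $q$ give

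$$\bar{\mathbb E}\sum_{t\le\tau}\big(\mathcal H^2_{a_t}+\Phi_{q_t}(\delta_t)\big)\le\bar{\mathbb E}\sum_{t\le\tau}D_{a_t,q}(M,\bar M)<1/J.\tag{2}$$

**Step 3: The attack on $M$.** Let $\phi_t=\varphi_1(\delta_t)+\varphi_2(\delta_t)$, computed at rate $q_t$. By (1), $\phi_t\le2\Phi_{q_t}(\delta_t)$. The process $\mathbb P_M$ draws $x_t\sim P_M(\cdot|a_t)$ and then proceeds as follows.

- If $\phi_t\ge\delta_t^2$, it draws $(r_t,y_t)\sim L_{f_M}$.
- Otherwise it *hides* the difference. Starting from $L_{\bar f}$, it moves mass $\delta_t$ from $(0,0)$ to $(1,0)$ if $f_M>\bar f$, and from $(1,1)$ to $(0,1)$ if $f_M<\bar f$.

In both cases $r_t$ is Bernoulli with mean $f_M$. The attacker realizes this law by drawing $y_t$ given $r_t$. All diagonal cells have mass at least $1/8$.

We now bound the squared Hellinger distance between the learner's observations in the two processes, given the past and $(a_t,x_t)$. Without hiding, it is at most $4\delta_t^2\le4\phi_t$.

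With hiding, $(y_t,u_t)$ has the same law in both processes. For a secure channel, the distance is then at most $2q_t\delta_t^2\le2\phi_t$. For audits, it is zero if $q_t=0$, and otherwise at most

$$q_t\Big(\min\Big\{\delta_t,\frac{\delta_t^2}{4\varepsilon_t}\Big\}+2\delta_t^2\Big)\le202\min\{q_t\delta_t,\ (q_t+B/C)\delta_t^2\}\le202\,\phi_t .$$

The last inequality is immediate if $B\le C$. If $B>C$, then $\lambda=1$, and $\phi_t<\delta_t^2$ forces $\varphi_2=q_t\delta_t$.

Include the steps that draw $x_t$, and use (2). Up to time $\tau$, the conditional squared distances have expected sum at most $404/J$.

**Step 4: The budget and the regret.** Under $\mathbb P_M$, the conditional probability of a lie is

$$\chi_t=2\varepsilon_t+\delta_t\mathbf 1(\text{hide}).$$

This is a function of the learner's observations. Hiding forces $\varphi_1=\delta_t/C$, so $\chi_t\le2\varepsilon_t+C\phi_t$. Hence $\bar{\mathbb E}\sum_{t\le\tau}\chi_t\le C/100+2C/J$. Define

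$$\mathcal E=\Big\{\sum_{t\le\tau}\chi_t\le C/4,\quad\sum_{t\le\tau}D_{a_t,q}(M,\bar M)\le1\Big\}.$$

Markov's inequality gives $\bar{\mathbb P}(\mathcal E)\ge0.95$. Lemma 4 then gives $\mathbb P_M(\mathcal E)\ge3/4$.

Count the lies in rounds $t\le\tau$ with $\sum_{j\le t}\chi_j\le C/4$. Under $\mathbb P_M$, this count has mean at most $C/4$, so it exceeds $C$ with probability at most $1/4$. With probability at least $1/2$, therefore, $\mathcal E$ holds and there are at most $C$ lies up to time $\tau$.

Let the attacker turn truthful after $\tau$, or as soon as a lie would exceed its budget. This attacker is legal, and it agrees with $\mathbb P_M$ on the event just described. On that event, Lemma 2 gives

$$\sum_{t\le\tau}(V_M^*-V_M(a_t))\ge\sum_{t\le\tau}(v-\bar V(a_t))-4\rho\ge\gamma-4\rho .$$

Regret is nonnegative in every round, so its expectation is at least $\gamma/2-2\rho$. ∎

**Proof of Observation 1.** Let $\Delta=10^{-5}/\sqrt B$ for a secure channel and $\Delta=10^{-5}/B$ for audits. Let $\bar M$ have means $(\frac12,\frac12-\Delta)$ and let $M$ have means $(\frac12,\frac12+\Delta)$.

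Let $R\le R_0$ be the unattacked regret on $\bar M$. If $R>T\Delta/20$, we are done. Otherwise use Step 3 with $\varepsilon_t=0$, always hiding. The squared distance per round is at most $8q_t\Delta^2$ for a secure channel and $6q_t\Delta$ for audits. Its expected sum is at most $3\cdot10^{-4}$.

Let $\mathcal E$ be the event that arm 2 is played at most $10R/\Delta\le T/2$ times. Then $\bar{\mathbb P}(\mathcal E)\ge0.9$, so $\mathbb P_M(\mathcal E)\ge3/4$. On $\mathcal E$ we have $\sum_t\chi_t\le20R_0$. Truncating at budget $80R_0$ as in Step 4 gives regret at least $T\Delta/4$. ∎

## Appendix C: Proof of Lemma 1

A star subscript refers to $M^*$. Unmarked sums and products run over the rounds up to $t$.

Optimality of $z_i$ gives $\sum_Mw(M)s_{i,M}=0$. Also $|s_{1,M}|\le\min\{1,1/c\}$ and $|s_{2,M}|\le q\le\tilde q$. Therefore

$$\sum_Mw(M)Z_M=-\eta\bar\ell_t/2,\qquad|Z_M|\le3\eta .\tag{3}$$

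**Step 1: The statistic $S_t$.** Let $X_t=2\sum_Mw(M)Z_M^2\in[0,1]$. We have $\psi_1^2\le\varphi_1$ and $\psi_2^2\le(q+\lambda)\varphi_2$. Averaging over $u_t$ alone,

$$\mathbb E_uX_t\le6\eta^2\Big(2\bar\ell_t+\frac{(q+\lambda)\bar\ell_t\,|r_t-y'|^2}{\tilde q}\Big).$$

If $\tilde q=1$, the fraction is at most $2\bar\ell_t$. If $\tilde q=0$, the term is absent. Otherwise $\tilde q=q+b\bar\ell_t$, and the fraction is at most $\bar\ell_t+e_t^2/c$. For this last bound, note that $\lambda>0$ only for audits, where $|r_t-y'|=e_t$ and $\lambda/b\le1/c$.

Hence $\mathbb E_uX_t\le24\eta^2\bar\ell_t+6\eta^2e_t^2/c$. Since $48\eta^2=\eta/4$, Lemma 3 proves (a).

**Step 2: The weight of the true model.** For $|z|\le1/2$ we have $1/(1-z)\le1+z+2z^2$. By (3), the logarithm of the normalizer in step 7 is at most $S_t-S_{t-1}-\eta\bar\ell_t/4$. Since $w_{t+1}(M^*)\le1$,

$$\sum\log\frac{P_*(x|a)}{\bar P(x|a)(1-Z_*)}\le\log|\mathcal M|+S_t-\frac\eta4\sum\bar\ell .\tag{4}$$

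Next, write $Z_*=\eta\ell_*/2+\eta\sum_is_{i,*}(o_i-f_*)$. We have $|o_1-r_t|\le e_t$. Also $\mathbb E_uo_2=r_t$ whenever $s_{2,*}\ne0$. Put

$$Y=1-\eta\ell_*/2-\eta(s_{1,*}+s_{2,*})(r_t-f_*)\ \ge\ 1/2 .$$

Then

$$\mathbb E_u(1-Z_*)\le Y+\eta e_t/c\le Y\exp(e_t/c).$$

Given the past and $(a_t,x_t)$, the mean of $Y$ is $1-\eta\ell_*/2$. So $(1-Z_*)\exp(\eta\ell_*/2-e_t/c)$ has conditional mean at most $1$, and so does its square root.

Given the past and $a_t$, the mean of $\sqrt{\bar P_t(x_t|a_t)/P_*(x_t|a_t)}$ is $1-\mathcal H_{a_t}^2/2$. It follows that

$$\prod\Big(\frac{\bar P(x|a)(1-Z_*)}{P_*(x|a)}\exp\big(\mathcal H_a^2+\eta\ell_*/2-e_j/c\big)\Big)^{1/2}$$

is a supermartingale. By Ville's inequality and (4), with probability at least $1-1/T$,

$$\sum\Big(\mathcal H_a^2+\frac\eta2\ell_*+\frac\eta4\bar\ell\Big)\le2\Lambda+S_t+\sum e_j/c .\tag{5}$$

In audit-only mode $s_{1,*}=0$, so the same argument gives (5) without its last term. Under the hypotheses of (b), the right side is therefore $O(\Lambda)$ in either mode.

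**Step 3: The estimation error.** Since $\bar f_t(a_t,x_t)=\sum_Mw(M)f_M$, inequality (1) and Jensen's inequality give

$$h_i(|f_*-\bar f_t|)\le2\varphi_i(|f_*-z_i|)+2\sum_Mw(M)\varphi_i(|f_M-z_i|).$$

In the ordinary mode, this yields $\Phi_q(|f_*-\bar f_t|)\le2(\ell_*+\bar\ell_t)$.

In audit-only mode it bounds only $h_2$, but there $\varphi_1\le\varphi_2+1/N$. To see this, recall that $\varphi_2\ge\min\{q\delta,\lambda\delta^2\}$, and check each term:

- $q\delta\ge b\delta/N\ge\delta/c\ge\varphi_1$;
- if $\lambda=1$, then $\lambda\delta^2\ge\varphi_1$;
- if $\lambda=b/c$, then $\varphi_1\le\delta/c\le\lambda\delta^2+1/(bc)\le\lambda\delta^2+1/N$.

Hence $\Phi_q\le3h_2+1/N$. The extra terms sum to at most $T/N=\Lambda$.

In both modes, (5) now bounds the realized sum of $\mathcal H_a^2+\Phi_q$ by $O(\Lambda)$. Its terms lie in $[0,4]$. By Lemma 3, the sum of their conditional means is also $O(\Lambda)$.

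These conditional means draw $x$ from $P_*$, whereas $D_j$ draws it from $\bar P_j$. For any laws $P,P'$ we have the pointwise inequality

$$P'\le2P+2(\sqrt{P'}-\sqrt P)^2.\tag{6}$$

Applying it gives $\sum D_j\lesssim\Lambda$.

**Step 4: The number of verifications.** Lemma 3 gives

$$\sum u_j\le2\sum q_j(a_j,x_j)+2b\sum\bar\ell_j+\Lambda.$$

By (5), $\sum\bar\ell_j\lesssim\Lambda$. By Lemma 3 and (6),

$$\sum q_j(a_j,x_j)\le4\sum\bar q_j+4\sum D_j+\Lambda.$$

This proves (b). We used five events, each failing with probability at most $1/T$. ∎

## Appendix D: Proofs of Theorems 2 and 3

**Step 1: One round.** In step 3 of Algorithm 2 we have $N(v-\bar V_t^*)>G=2\Gamma$. Hence $W(\bar M_t,v)\le\Gamma$, and some refuting plan of load at most $b$ has cost below $G$. Merging it with unverified pulls raises its cost to exactly $G$. So the algorithm is well defined, and $g_t=G/\sum_an(a)\le1$.

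In every round,

$$v-\mathbb E_{p_t}\bar V_t\le g_t+\frac GN,\qquad\bar q_t\le\frac{bg_t}G+\frac bN,\qquad D_t\ge\frac{g_t}G\ \text{ if }V^*_{M^*}\ge v.\tag{7}$$

**Step 2: One stage.** Suppose the conclusions of Lemma 1(b) hold, so that $\sum D_t\le U$. We have $T/N\le U$ and $2\rho\le G$. By Lemma 2 and (7), over any initial part of a stage,

$$\sum_t\big(v-\mathbb E_{p_t}V_{M^*}\big)\le\sum_tg_t+3GU.\tag{8}$$

We claim that $V^*_{M^*}\in[\alpha,\beta]$ throughout. If $\sum g_t>GU$, then (7) implies $V^*_{M^*}<v$. If instead the stage lasts its full $m=\lceil16GU/\omega\rceil$ rounds, then (8) gives

$$V^*_{M^*}\ge v-4GU/m\ge v-\omega/4.$$

Both updates are therefore valid.

In every stage $\sum g_t\le GU+1$. For the final stage this follows from (7), because $v=\alpha\le V^*_{M^*}$. Moreover, the sum of $V^*_{M^*}-v$ over a stage is at most $16GU+1$. By (8), the regret of each stage is $O(GU)$.

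Each completed stage multiplies $\omega$ by at most $3/4$, so there are $O(\log T)$ stages. Thus

$$\sum_t\big(V^*_{M^*}-\mathbb E_{p_t}V_{M^*}\big)\lesssim\Lambda\log T\cdot\Gamma(N,c,b),\qquad\sum_tu_t\lesssim b\Lambda\log T.\tag{9}$$

For $b\ge1$, the second bound follows from (7) and Lemma 1(b). For $b=0$, the algorithm never verifies.

**Step 3: Theorem 2.** Take $c=C/\Lambda$ and $b=\lfloor B/(\kappa\Lambda\log T)\rfloor$. Lemma 1(a) gives $S_t\le2\Lambda$, so (9) holds with probability at least $1-5/T$.

If a verification would exceed $B$, the learner abandons the algorithm and plays arbitrarily without verifying. For large $\kappa$, this does not happen when (9) holds. The failure event adds at most $5$ to the expected regret. ∎

**Step 4: Theorem 3.** For $j=0,1,\dots$, start a fresh run in audit-only mode with $c_j=2^jN/b$. End the run when its statistic $S_t$ exceeds $2\Lambda$.

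With probability $1-O(\log T)/T$, the event of Lemma 1 holds in each of the first $1+\lceil\log_2T\rceil$ runs. During a run we have $S_t\le2\Lambda+1\le3\Lambda$, so (9) applies to it.

By Lemma 1(a), run $j$ can end early only if

$$2^jT/b=c_j\Lambda<\sum_te_t^2\le\min\{C,T\}.$$

Hence there are at most $1+\lceil\log_2b\rceil$ runs, and each has $c_j\le\max\{2C,T/b\}/\Lambda$. Sum (9) over the runs and use monotonicity of $\Gamma$ in $c$. Enforce the budget as in Step 3. ∎

## Appendix E: Proof of Corollary 1

Let $c=\max\{2C,T/b\}/\Lambda$ and $m=1/\lambda=\max\{1,c/b\}$. Put $\Gamma'=\Gamma(N/m,\,N/(mb),\,0)$. We show that $\Gamma(N,c,b)\le2m\Gamma'$.

First, $\rho(N,c,b)\le2\sqrt{Nm}\le2m\Gamma'$.

Next, fix $\bar M$ and $v$, and suppose that $\Delta=v-\bar V^*$ satisfies $N\Delta>2m\Gamma'$. Then some unverified plan $n$ of cost at most $2\Gamma'$ refutes $v$ with the parameters of $\Gamma'$. Its total count is at most $2\Gamma'/\Delta<N/m$.

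Consider the plan $mn$ with $q\equiv b/N$. Its load is at most $b$ and its cost is at most $2m\Gamma'$. It refutes $v$ with parameters $(N,c,b)$, because

$$m\psi_2(s)\ge\min\{s,\,mb/N\},$$

and the right side is the function $\psi_1$ belonging to $\Gamma'$. This proves the claim.

Finally, $T'=\lceil N/m\rceil\le\min\{2N/m,\,b^2\}$. Monotonicity and Theorem 1 give $\Gamma'\lesssim R^*(T',T'/b,0)+\sqrt{T'}$. Substitute this into Theorem 3 and use $\Lambda m\le2T/T'$. ∎

## Appendix F: Proof of Corollary 2

Fix $\bar M$ and $v$, and let $\Delta=v-\bar V^*$. If $\Delta<2/T$, then $N\Delta\le2$, so assume otherwise. Partition the models with $V^*_M\ge v$ into the classes

$$\mathcal M_g=\{M:\ V_M^*\ge v,\ \ g\le v-\bar V(a_M)<2g\},\qquad g=\Delta,2\Delta,4\Delta,\ldots\le1 .$$

**Step 1: A design for each class.** We claim that some distribution $p_g$ on $\{a_M:M\in\mathcal M_g\}$ satisfies

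$$\mathbb E_{a\sim p_g}\min\{\operatorname{dist}_a(M,\bar M),g\}^2\ge\frac{g^2}{128d}\qquad\text{for all }M\in\mathcal M_g.\tag{10}$$

Fix a prior $\nu$ on $\mathcal M_g$. For independent $M,M'\sim\nu$, write

$$\mathbb E\min\{\operatorname{dist}_{a_{M'}}(M,\bar M),g\}^2=\theta g^2.$$

By the minimax theorem, it suffices to show $\theta\ge1/(128d)$.

Draw $M_0,\dots,M_k$ independently from $\nu$, with $k=2d$. Write $a_i=a_{M_i}$ for $1\le i\le k$. Call $j\ge1$ *good* if

$$\sum_{i\ne j}\operatorname{dist}_{a_i}(M_j,\bar M)^2\le\frac{g^2}{16}\quad\text{and}\quad\sum_i\operatorname{dist}_{a_i}(M_0,\bar M)^2\le\frac{g^2}{16}.$$

Apply Markov's inequality to the sums with each distance truncated at $g$. It shows that $j$ is good with probability at least $1-32k\theta$.

For good $j$,

$$V^*_{M_j}-V_{M_0}(a_j)\ge v-\bar V(a_j)-g/4>g/2.$$

The triangle inequality also gives $\sum_{i\ne j}\operatorname{dist}_{a_i}(M_j,M_0)^2\le(g/2)^2$. So the good indices form a star at scale $g/2$, and there are at most $d$ of them. Hence $k(1-32k\theta)\le d$, which proves (10).

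**Step 2: Three plans.** Suppose a constant rate $q$ satisfies $\psi_1(s)+\psi_2(s)\ge\mu\min\{s,g\}$ for some $\mu\in(0,1]$. Let $\bar\delta=\mathbb E_{\bar P}|f_M-\bar f|$. Then $\operatorname{dist}_a(M,\bar M)\le4\mathcal H_a+\bar\delta$. By Jensen's inequality,

$$D_{a,q}\ge\mathcal H_a^2+\frac\mu2\min\{\bar\delta,g\}^2\ge\frac\mu{32}\min\{\operatorname{dist}_a(M,\bar M),g\}^2 .$$

By (10), the counts $n=2^{12}d\,p_g/(\mu g^2)$ give evidence at least $1$ against every model in $\mathcal M_g$. Their cost is $O(d/(\mu g))$. Merging over $g$ gives the following refuting plans.

| Rate $q$ | $\mu$ | Order of cost | Order of load |
|---|---|---|---|
| $0$ | $\min\{1,1/(cg)\}$ | $d/\Delta+dc\log T$ | $0$ |
| $1$ | $1$ | $d/\Delta$ | $d/\Delta^2$ |
| $\lambda g$ (audits) | $\lambda$ | $d/(\lambda\Delta)$ | $d/\Delta$ |

If a plan has load at most $b$, use $\min\{N\Delta,A/\Delta\}\le\sqrt{NA}$. If its load exceeds $b$, this bounds $\Delta$ and hence $N\Delta$. The three plans therefore bound $\Gamma(N,c,b)$, up to constants, by

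$$\sqrt{dN}+dc\log T,\qquad\sqrt{dN}+N\sqrt{d/b},\qquad\sqrt{dN}+\sqrt{dNc/b}+dN/b .\tag{11}$$

Theorems 2 and 3 now give the table in Corollary 2. If their integer $b$ is zero, the terms involving $B$ are at least $T$ up to powers of $\log T$, so those bounds are trivial.

**Step 3: The converse.** Take $d$ arms and the models $f_i(a)=\frac12+\Delta\mathbf 1(a=i)$. The models $M_1,\dots,M_k$ of a star must be distinct, so the star number is at most $d$.

Use $\bar f\equiv\frac12$, $v=\frac12+\Delta$ and $b=\kappa B$. A refuting plan of cost below $T\Delta$ has total count below $T$. Summing its $d$ constraints gives

$$d\le T\min\{\Delta^2,\Delta/C\}+\min\{(b+\lambda T)\Delta^2,\ b\Delta\}.$$

This fails when $\Delta$ is a small constant times

$$\min\Big\{1,\ \sqrt{d/T}+dC/T,\ \sqrt{d/(b+\lambda T)}+d/b\Big\}.$$

For that choice, $\Gamma(T,C,\kappa B)\ge T\Delta$. With a secure channel $\lambda=0$, and with audits $b+\lambda T\lesssim T\min\{1,B/C\}$. In both cases $T\Delta$ is at least a constant times the claimed rate. That rate is at least $\sqrt d\,\rho(T,C,B)$, so Theorem 1 completes the proof for large $d$. ∎

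## Appendix G: Proof of Corollary 3

**Part (a).** Algorithm 2 uses only references that are mixtures of $\mathcal M$. It therefore suffices to prove the third bound in (11) for those references, and to use that bound in defining $G$.

A mixture has a context law $\bar\nu$ and mean rewards $\bar f(z,i)$, indexed by context $z$ and action $i$. Put

$$\Delta=v-\bar V^*,\qquad g(z,i)=\Delta+\max_j\bar f(z,j)-\bar f(z,i).$$

Use a total count of $16K/(\lambda\Delta^2)$. In context $z$, give each action $i$ probability $\Delta/(Kg(z,i))$, and add the remaining probability to a greedy action. This is a mixture of deterministic policies. Audit at rate $q=\lambda g/2$.

The mean of $g$ under this plan is at most $2\Delta$. So the cost is at most $32K/(\lambda\Delta)$, and the load is at most $16K/\Delta$.

Now let $M$ have $V_M^*\ge v$ and optimal policy $\pi$. If its context law is at Hellinger distance at least $\Delta/4$ from $\bar\nu$, the Hellinger term alone gives evidence at least $1$.

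Otherwise, evaluate $g$ and $\delta=|f_M-\bar f|$ at $(z,\pi(z))$, with $z\sim\bar\nu$. Then

$$\mathbb E\delta\ge V_M^*-\bar V(\pi)-\Delta/4\ge\mathbb Eg-\Delta/4.$$

Since $\Phi_q(\delta)\ge(\lambda g/2)(\delta-g/2)$ and $g\ge\Delta$, the evidence is at least

$$\mathbb E\Big[\frac{16}{\lambda\Delta g}\,\Phi_q(\delta)\Big]\ge\frac8\Delta\,\mathbb E\Big[\delta-\frac g2\Big]\ge2 .$$

The plan thus refutes $v$, with the cost and load of the third plan in Appendix F for $d=K$. ∎

**Part (b).** We first extend the upper bounds to vector feedback. Let $r_t,y_t\in[0,1]^k$, with the reward as the first coordinate. Read $|\cdot|$ as the sup norm.

In step 4 of Algorithm 1, a global minimizer $z_i$ exists in $[0,1]^k$, because clipping increases no distance. By optimality, there are subgradients $s_{i,M}$ of $h_i(|\cdot|)$ at $f_M-z_i$ such that

$$\sum_Mw(M)s_{i,M}=0,\qquad\|s_{i,M}\|_1\le\psi_i(|f_M-z_i|),\qquad\langle s_{i,M},f_M-z_i\rangle=\varphi_i(|f_M-z_i|).$$

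Appendix C uses only these three properties, with products read as inner products. Lemma 2, Appendix D and Steps 1–2 of Appendix F are unchanged. No bound depends on $k$.

Now consider MDPs with a common initial state, finitely many possible trajectories, and nonnegative rewards that sum to at most $1$. Let $\mathcal X$ be a single point. Encode a trajectory by its total reward, followed by the indicators of all sets of trajectories. Then $\operatorname{dist}_a$ is the total variation distance between trajectory laws, and a forged episode has $e_t\le1$. It remains to bound the star number.

Let $Q_h^M$ and $V_h^M$ be the optimal value functions of $M$, and take $a_M$ to be greedy for $Q^M$ at every state. Along a trajectory with states $s_h$, actions $i_h$ and rewards $R_h$, define

$$\xi_h^M=Q_h^M(s_h,i_h)-R_h-V_{h+1}^M(s_{h+1})\in[-2,1].$$

Having $Q$-type Bellman rank $d_0$ (Jin et al., 2021) means that, for each $M_0\in\mathcal M$ and each $h$, the matrix $(M,M')\mapsto\mathbb E_{M_0,a_{M'}}\xi_h^M$ has rank at most $d_0$.

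Given a star $M_0,\dots,M_k$ at scale $g$, let

$$A_{ji}=\sum_h\mathbb E_{M_0,a_{M_i}}\xi_h^{M_j}.$$

This matrix has rank at most $d_0H$. Telescoping gives $A_{jj}=V^*_{M_j}-V_{M_0}(a_{M_j})>g$. Under $M_j$, each $\xi_h^{M_j}$ has mean zero for every policy. Hence

$$|A_{ji}|\le3H\operatorname{dist}_{a_{M_i}}(M_j,M_0).$$

Divide each row by its diagonal entry. The resulting matrix has trace $k$ and squared Frobenius norm at most $k(1+9H^2)$. The squared trace of a matrix is at most its rank times its squared Frobenius norm. Therefore $k\le d_0H(1+9H^2)\le10d_0H^3$. ∎
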